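# Near-optimality of GMRES with block size one for Sylvester equations in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of products with $A$ needed to solve $AX-XB=C$, where $A$ is large and $B$ has order $p$. After a small perturbation of $B$, an initial guess with a residual of rank one costs $p-1$ products, and GMRES can continue with block size one. We show that in exact arithmetic this method is nearly optimal for every $A$, given only a scaling and a bound on the condition number of the equation. It is compared with any randomized transpose-free algorithm that succeeds for all $C$ on all matrices unitarily similar to a direct sum of copies of $A$. If such an algorithm uses $n$ products and $B$ is diagonalizable, the method uses at most $n+2p$. The tolerance then grows by a factor polynomial in $n$, $p$ and the condition numbers of the equation and of the eigenvectors of $B$. For arbitrary $B$, at most $6n+7p$ products give the same tolerance, provided it is below an inverse polynomial threshold. Block GMRES can need asymptotically $p$ times as many products.

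**Keywords:** Sylvester equation, GMRES, FOM, rank reduction, McMillan degree, matrix–vector complexity

**AMS subject classification:** 65F10, 65F45, 65Y20

## 1. Introduction

We are concerned with the Sylvester equation

$$\mathcal S(X):=AX-XB=C, \tag{1.1}$$

where $A\in\mathbb C^{N\times N}$ is available through matrix–vector products, $B\in\mathbb C^{p\times p}$ is small and known, and $C\in\mathbb C^{N\times p}$. A diagonal $B$ gives $p$ shifted systems with unrelated right-hand sides.

Most Krylov methods for (1.1) multiply $A$ by a block of $\operatorname{rank}(C)$ vectors at each step. Examples are the projection methods of Simoncini [17], the methods of Soodhalter [19] for shifted systems, and the one-sided iteration of Batakci and Wilber [2]. Robbé and Sadkane [15] analyzed block GMRES and block FOM. They showed that a partial breakdown lowers the rank of the FOM residual, and observed that the smaller blocks save many products. Kressner et al. [11] control the rank by compression. This raises two questions. How far should the rank be reduced, and how many products does (1.1) really require?

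For $Ax=b$, the optimality of Krylov methods among deterministic algorithms was studied by Chou [5] and Nemirovsky [13]. Lower bounds for randomized algorithms, following Chewi et al. [4], are given in [3,7,16]. For $p>1$ there is no canonical Krylov subspace. At each step any combination of the available vectors may be multiplied by $A$, and the best choice could depend on $A$.

We show that one choice, independent of $A$, is always nearly the best: reduce the residual to rank one at the start, and then run GMRES. If an algorithm designed for $A$ needs $n$ products, this method needs at most $n+2p$ when $B$ is diagonalizable, with a polynomial loss in the tolerance. It needs at most $6n+7p$ for any $B$ when the tolerance is small enough. Theorem 5.3 gives the precise statement. The competing algorithm must work for every $C$ and for any number of copies of $A$, and it may not use $A^*$. No symmetry, normality or separation of the fields of values is assumed.

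Several ingredients are known. The reduction of (1.1) to systems involving the characteristic polynomial of $B$ is classical [9], and Hessenberg recurrences of the kind used here appear in Datta and Saad [6]. Computing several frequencies from one time evolution is established practice in wave propagation [14]. Meyer et al. [12] showed that, after a random perturbation, a single vector can compete with a block in low-rank approximation. The new step is proposition 4.2. It uses determinants to turn any polynomial method for (1.1) into scalar residual polynomials of almost the same total degree.

Section 2 relates products with $A$ to the McMillan degree, and section 3 describes the method. It is compared with polynomial methods in section 4, with arbitrary algorithms in section 5, and with block GMRES in section 6.

All computations are in exact complex arithmetic, and only products with $A$ are counted. The norms of $\mathcal S$ and $\mathcal S^{-1}$ are induced by the Frobenius norm, whose inner product is $(\cdot,\cdot)_{\mathrm F}$. Unless stated otherwise, the equation is scaled and a number $\kappa$ is known so that

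$$\|A\|_2+\|B\|_2\leqslant1,\qquad \|\mathcal S^{-1}\|\leqslant\kappa. \tag{1.2}$$

In particular $\kappa\geqslant1$. For $0<\varepsilon\leqslant1$, we call $X$ an *$\varepsilon$-solution* if $\|C-\mathcal S(X)\|_{\mathrm F}\leqslant\varepsilon\|C\|_{\mathrm F}$. The field of values of $A$ is $\mathcal F(A)$, and $\mathcal K_m(A,C)$ is the span of the columns of $C,AC,\dots,A^{m-1}C$.

## 2. Relationship between products with $A$ and matrix polynomials

For a matrix polynomial $F(z)=\sum_kF_kz^k$ and a matrix $C$ of compatible size, set

$$F(A)\circ C=\sum_kA^kCF_k,\qquad \|F\|_A=\max_{\|C\|_{\mathrm F}=1}\|F(A)\circ C\|_{\mathrm F}.$$

Since $(FG)(A)\circ C=G(A)\circ(F(A)\circ C)$, the seminorm $\|\cdot\|_A$ is submultiplicative. It equals $\|F\|_2$ for a constant $F$, and $\|h(A)\|_2$ for a scalar polynomial $h$. If $F$ is $p\times p$, the residual of $F(A)\circ C$ is $E(A)\circ C$, where

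$$E(z)=I-F(z)(zI-B). \tag{2.1}$$

### 2.1. The McMillan degree

Let $Zf=(f(z)-f(0))/z$. Let $\mathcal M(F)$ be the smallest $Z$-invariant space of vector polynomials that contains the columns of $ZF$. Its dimension is the McMillan degree $\operatorname{mdeg}F$. It is unchanged when a constant is added to $F$. The next lemma is standard [10].

**Lemma 2.1.** We have $\operatorname{mdeg}(FG)\leqslant\operatorname{mdeg}F+\operatorname{mdeg}G$. If $F$ is square, then $\deg\det F\leqslant\operatorname{mdeg}F$.

*Proof.* The identity $Z(Ff)=(ZF)f(0)+F\,Zf$ shows that $\mathcal M(F)+F\mathcal M(G)$ is $Z$-invariant and contains the columns of $Z(FG)$. This gives the first assertion.

Let the $n$ columns of $\Psi$ be a basis of $\mathcal M(F)$. Then $Z\Psi=\Psi J$ with $J$ constant and nilpotent, and $ZF=\Psi L$ with $L$ constant. Hence $F(z)=F(0)+z\Psi(0)(I-zJ)^{-1}L$. As $\det(I-zJ)=1$,

$$\det F(z)=\det\begin{pmatrix}I-zJ&L\\-z\Psi(0)&F(0)\end{pmatrix}.$$

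Only $n$ columns depend on $z$, and they have degree at most one. □

**Lemma 2.2.** Let $\mathcal W_0=\mathbb C^s$ and $\mathcal W_i=\mathcal W_{i-1}+\operatorname{Span}\{zf_i\}$ with $f_i\in\mathcal W_{i-1}$. If the columns of $F$ lie in $\mathcal W_n$, then $\deg F\leqslant n$ and $\operatorname{mdeg}F\leqslant n$.

*Proof.* The degree grows by at most one at each step. Also $Z\mathcal W_n=\operatorname{Span}\{f_1,\dots,f_n\}\subset\mathcal W_n$. This span is therefore $Z$-invariant and contains $\mathcal M(F)$. □

Thus any prescribed sequence of linear combinations and $n$ products, started from the columns of $C$, returns $F(A)\circ C$ with $\operatorname{mdeg}F\leqslant n$.

For $E$ as in (2.1), the block row $(F,\,E)$ equals $(0,\,I)+F\,(I,\,B-zI)$. Lemma 2.1 gives

$$\operatorname{mdeg}(F,\,E)\leqslant\operatorname{mdeg}F+p. \tag{2.2}$$

### 2.2. A bound for determinants

**Lemma 2.3.** If $M$ is a $p\times p$ matrix polynomial with $\|M\|_A\leqslant1/(2p)$, then $\|\det(I-M)\|_A\leqslant2$.

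*Proof.* As formal power series in $t$ with coefficients in $\mathbb C[z]$,

$$\det(I-tM)=\exp\Big(-\sum_{k\geqslant1}\frac{t^k}{k}\operatorname{trace}M^k\Big).$$

We have $\|\operatorname{trace}M^k\|_A\leqslant p\|M\|_A^k$. The seminorm of each coefficient is therefore at most the corresponding coefficient of $(1-t\|M\|_A)^{-p}$. Setting $t=1$ gives the bound $(1-1/(2p))^{-p}\leqslant2$. □

## 3. GMRES and FOM with block size one

### 3.1. Case where $B$ is diagonalizable

Let $B=T\operatorname{diag}(\mu_1,\dots,\mu_p)T^{-1}$ with $\|T\|_2\|T^{-1}\|_2\leqslant\nu$, and let $\chi(z)=\prod_j(z-\mu_j)$. The $\mu_j$ may coincide or be arbitrarily close. We first replace them by distinct points.

**Lemma 3.1.** For every $\delta>0$ there are distinct numbers $\lambda_1,\dots,\lambda_p$ such that, with $\tilde\chi(z)=\prod_j(z-\lambda_j)$,

$$|\lambda_j-\mu_i|\geqslant\delta,\qquad \Big|\frac{\chi(\lambda_j)}{\tilde\chi'(\lambda_j)}\Big|\leqslant p\delta,\qquad |\lambda_j-\mu_j|\leqslant2p^3\delta\qquad\text{for all }i,j. \tag{3.1}$$

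*Proof.* Let $\mathcal D$ be the union of the open discs of radius $\delta$ centered at the $\mu_i$. Take weighted Fekete points, that is, points $\lambda_1,\dots,\lambda_p\in\partial\mathcal D$ that maximize

$$\prod_{i<j}|\lambda_i-\lambda_j|\Big/\prod_j|\chi(\lambda_j)|.$$

They are distinct and satisfy the first inequality.

Put $\omega_j=\chi(\lambda_j)/\tilde\chi'(\lambda_j)$. Replacing $\lambda_j$ by $z\in\partial\mathcal D$ multiplies the maximized quantity by the modulus of

$$g_j(z)=\frac{\omega_j\,\tilde\chi(z)}{(z-\lambda_j)\chi(z)}.$$

Hence $|g_j|\leqslant1$ on $\partial\mathcal D$. The poles of $g_j$ lie in $\mathcal D$, and $zg_j(z)\to\omega_j$ at infinity. So $\omega_j=(2\pi\mathrm i)^{-1}\int_{\partial\mathcal D}g_j\,dz$. The length of $\partial\mathcal D$ is at most $2\pi p\delta$, which proves the second inequality.

For the third, we use Gershgorin's theorem as in [18]. Partial fractions give $\chi/\tilde\chi=1+\sum_j\omega_j/(z-\lambda_j)$. Thus $\chi$ is the characteristic polynomial of

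$$\operatorname{diag}(\lambda_1,\dots,\lambda_p)-(\omega_1,\dots,\omega_p)^{\mathrm T}(1,\dots,1).$$

Consider the closed discs of radius $p^2\delta$ centered at the $\lambda_j$. They contain the Gershgorin discs, so each connected component of their union contains as many $\mu_i$ as $\lambda_j$. Its diameter is at most $2p^3\delta$, and it remains to renumber the $\lambda_j$. □

Let $y_1^*,\dots,y_p^*$ be the rows of $T^{-1}$. There is a unit vector $w$ with

$$|y_j^*w|\geqslant\|y_j\|_2/p,\qquad j=1,\dots,p. \tag{3.2}$$

Indeed, a uniformly distributed unit vector of $\mathbb C^p$ violates each inequality with probability $1-(1-p^{-2})^{p-1}<1/p$.

**Algorithm 3.2** (GMRES with block size one, $B$ diagonalizable).

1. Set $\delta=\varepsilon/(16p^4\kappa\nu)$ and take the $\lambda_j$ of lemma 3.1. Let $\tilde B=T\operatorname{diag}(\lambda_j)T^{-1}$ and $\tilde{\mathcal S}(X)=AX-X\tilde B$.
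2. Choose $w$ satisfying (3.2). Compute a unitary $Q=(q_1,\dots,q_p)$ with $q_1=w$ such that $(h_{ij})=Q^*\tilde BQ$ is upper Hessenberg.
3. Set $x_1=0$ and
$$x_{j+1}=\frac1{h_{j+1,j}}\Big(Ax_j-\sum_{i\leqslant j}h_{ij}x_i-Cq_j\Big),\qquad j=1,\dots,p-1.$$
Let $X_0=(x_1,\dots,x_p)Q^*$ and $r=Cq_p-Ax_p+\sum_ih_{ip}x_i$.
4. For $m=0,1,\dots$, use the Arnoldi process to find the matrix $X_m$ that minimizes $\|C-\tilde{\mathcal S}(X)\|_{\mathrm F}$ subject to $\operatorname{Range}(X-X_0)\subset\mathcal K_m(A,r)$. Stop when $X_m$ is an $\varepsilon$-solution of (1.1).

The $\lambda_j$ are distinct and $y_j^*w\neq0$, so $w$ is cyclic for $\tilde B$ and $h_{j+1,j}\neq0$. Write $\tilde R_m=C-\tilde{\mathcal S}(X_m)$. Step 3 makes the first $p-1$ columns of $\tilde R_0Q$ vanish, that is,

$$\tilde R_0=r\,q_p^*.$$

Step 4 is thus the GMRES method of [15, algorithm 3.3] with block size one. The iterate $X_m$ costs at most $p-1+m$ products. The stopping test costs none, because

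$$C-\mathcal S(X_m)=\tilde R_m-X_m(\tilde B-B). \tag{3.3}$$

The FOM version imposes $\operatorname{Range}(\tilde R_m)\perp\mathcal K_m(A,r)$ in place of the minimization.

### 3.2. Case where $B$ is arbitrary

We use the following theorem of Banks, Kulkarni, Mukherjee and Srivastava [1, theorem 1.1]. For $B\in\mathbb C^{p\times p}$ and $0<t<1$, there is a diagonalizable $B_1$ with $\|B_1-B\|_2\leqslant t\|B\|_2$ such that the infimum of the condition numbers of its eigenvector matrices is at most $4p^{3/2}(1+1/t)$. Taking $t=\varepsilon/(8\kappa)$ justifies step 1 below.

**Algorithm 3.3** (GMRES with block size one, $B$ arbitrary).

1. Choose $B_1$ with $\|B_1-B\|_2\leqslant\varepsilon/(8\kappa)$ that has an eigenvector matrix of condition number at most $\nu=40p^{3/2}\kappa/\varepsilon$.
2. Apply algorithm 3.2 to $AX-XB_1=C$, with $\varepsilon/2$ and $2\kappa$ in place of $\varepsilon$ and $\kappa$.

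The inverse of $X\mapsto AX-XB_1$ has norm at most $8\kappa/7$. The output therefore satisfies $\|X\|_{\mathrm F}\leqslant\frac{12}7\kappa\|C\|_{\mathrm F}$. Its relative residual in (1.1) is at most $\varepsilon/2+3\varepsilon/14<\varepsilon$.

**Remark 3.4.**

1. The quantities $B_1$, $\lambda_j$ and $w$ depend only on $B$, $\kappa$ and $\varepsilon$. We do not estimate the cost of computing them.
2. By orthogonalizing and reusing stored products, one can arrange that $A$ is applied only to orthonormal vectors $v_k$. If these products are returned with errors $f_k$, the run is an exact run for $A+\sum_kf_kv_k^*$. Small errors in the products thus amount to a small perturbation of $A$.
3. The remaining arithmetic is more delicate. The vector $r$ can be very large, so step 4 may involve severe cancellation. We make no claim about fixed precision.

## 4. Convergence analysis

The first result bounds the residual in terms of scalar polynomials. These problems are weighted versions of the ideal GMRES problem of Greenbaum and Trefethen [8].

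**Lemma 4.1.** Assume that $\tilde{\mathcal S}$ is nonsingular. Let $\phi_1,\dots,\phi_p$ be polynomials of degree at most $m$ with $\phi_j(\lambda_j)=1$. Then, in algorithm 3.2,

$$\|\tilde R_m\|_{\mathrm F}\leqslant p^2\,\|\tilde{\mathcal S}^{-1}\|\,\|C\|_{\mathrm F}\,\max_j\frac{\|\tilde\chi\phi_j\|_A}{|\tilde\chi'(\lambda_j)|}.$$

*Proof.* Let $\tilde X=\tilde{\mathcal S}^{-1}(C)$ and $D=\tilde X-X_0$. Then $AD=D\tilde B+rq_p^*$, and $Dw=\tilde Xw$ because $x_1=0$. The Hessenberg form gives $q_p^*\tilde B^kw=0$ for $k<p-1$. Put $\beta=q_p^*\tilde B^{p-1}w$. By induction,

$$A^kDw=D\tilde B^kw\quad(k<p),\qquad A^pDw=D\tilde B^pw+\beta r.$$

The Cayley–Hamilton theorem yields $\beta r=\tilde\chi(A)\tilde Xw$.

The spectral projectors of $\tilde B$ are $P_j=\prod_{i\neq j}(\tilde B-\lambda_iI)/\tilde\chi'(\lambda_j)$. Hence $q_p^*P_jw=\beta/\tilde\chi'(\lambda_j)$. Since $P_j=P_jw\,y_j^*/(y_j^*w)$, we obtain

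$$\tilde R_0P_j=\frac{\tilde\chi(A)\tilde Xw}{\tilde\chi'(\lambda_j)}\,\frac{y_j^*}{y_j^*w}. \tag{4.1}$$

Let $\psi_j(z)=(1-\phi_j(z))/(z-\lambda_j)$. The matrix $X_0+\sum_j\psi_j(A)\tilde R_0P_j$ is admissible in step 4. As $P_j\tilde B=\lambda_jP_j$, its residual is $\sum_j\phi_j(A)\tilde R_0P_j$. The bound follows from (4.1) and (3.2). □

We now construct the $\phi_j$ from an arbitrary polynomial method. The coefficients of that method may depend on $A$ in any way. They are used only in the proof.

**Proposition 4.2.** Let $B$ be diagonalizable as in section 3.1. Assume that $\|A\|_2+\|B\|_2\leqslant2$, $\|\mathcal S^{-1}\|\leqslant\kappa$ and $\kappa\geqslant1$. Suppose that some $p\times p$ matrix polynomial $F$ satisfies

$$\operatorname{mdeg}F\leqslant n,\qquad \|I-F(z)(zI-B)\|_A\leqslant\frac{\varepsilon}{256\,p^5\kappa\nu^2}. \tag{4.2}$$

Then, for every $C$, algorithm 3.2 stops at a step $m\leqslant n+p$, after fewer than $n+2p$ products.

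*Proof.* Let $E$ be given by (2.1), so that $\|E\|_A\leqslant\delta/(16p\nu)$. Since $\mathcal S(F(A)\circ C)=C-E(A)\circ C$ for all $C$, we have $\|F\|_A\leqslant2\kappa$. By (3.1), the matrix $\Delta=\tilde B-B$ satisfies

$$\|\Delta\|_2\leqslant2p^3\nu\delta=\frac\varepsilon{8p\kappa}.$$

Consequently $\|\tilde{\mathcal S}^{-1}\|\leqslant8\kappa/7$ and $\|zI-\tilde B\|_A\leqslant3$.

Nothing is known about $F$ at the points $\lambda_j$. We therefore correct it at one point at a time. Define

$$\Gamma_j=(\lambda_jI-B)^{-1},\qquad G_j(z)=F(z)+E(z)\Gamma_j,\qquad \phi_j(z)=\chi(\lambda_j)\det G_j(z).$$

From $E(\lambda_j)=I-F(\lambda_j)\Gamma_j^{-1}$ we get $G_j(\lambda_j)=\Gamma_j$. Thus $\phi_j(\lambda_j)=1$. Moreover, $G_j$ is the product of $(F,\,E)$ and a constant matrix. By (2.2) and lemma 2.1,

$$\deg\phi_j\leqslant n+p.$$

Next,

$$G_j(z)(zI-\tilde B)=I-M_j(z),\qquad M_j=E+F\Delta-E\,\Gamma_j(zI-\tilde B).$$

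The first inequality in (3.1) gives $\|\Gamma_j\|_2\leqslant\nu/\delta$. Therefore

$$\|M_j\|_A\leqslant\frac1{16p}+\frac1{4p}+\frac3{16p}=\frac1{2p}.$$

Taking determinants gives $\tilde\chi\phi_j=\chi(\lambda_j)\det(I-M_j)$. Lemma 2.3 and the second inequality in (3.1) now yield

$$\frac{\|\tilde\chi\phi_j\|_A}{|\tilde\chi'(\lambda_j)|}\leqslant2p\delta. \tag{4.3}$$

For $m=n+p$, lemma 4.1 gives

$$\|\tilde R_m\|_{\mathrm F}\leqslant\tfrac{16}7p^3\kappa\delta\,\|C\|_{\mathrm F}\leqslant\tfrac17\varepsilon\|C\|_{\mathrm F}.$$

It follows that $\|X_m\|_{\mathrm F}\leqslant\frac{64}{49}\kappa\|C\|_{\mathrm F}$. By (3.3), the relative residual of $X_m$ in (1.1) is at most $\frac17\varepsilon+\frac8{49}\varepsilon=\frac{15}{49}\varepsilon$. □

When the fields of values are separated, as in [15, proposition 4.1], the result carries over to FOM.

**Corollary 4.3.** In addition to the hypotheses of proposition 4.2, assume that $\operatorname{dist}(\mathcal F(A),\mathcal F(B))\geqslant1/\kappa$. Then the FOM iterate $X_m^f$ with $m=n+p$ exists, and $\|C-\mathcal S(X^f_m)\|_{\mathrm F}\leqslant\kappa\varepsilon\|C\|_{\mathrm F}$.

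*Proof.* By convexity, $(\mathcal S(Y),Y)_{\mathrm F}\in\mathcal F(A)-\mathcal F(B)$ when $\|Y\|_{\mathrm F}=1$. Hence $|(\tilde{\mathcal S}(Y),Y)_{\mathrm F}|\geqslant\frac7{8\kappa}\|Y\|_{\mathrm F}^2$ for all $Y$, and FOM is defined.

Take $Y=X_m^f-X_m$, where $X_m$ is the GMRES iterate and $\tilde R_m$ is its residual. The Galerkin condition gives $(\tilde{\mathcal S}(Y),Y)_{\mathrm F}=(\tilde R_m,Y)_{\mathrm F}$. So $\|Y\|_{\mathrm F}\leqslant\frac8{49}\kappa\varepsilon\|C\|_{\mathrm F}$. As $\|\mathcal S\|\leqslant2$, the relative residual of $X_m^f$ is at most $(15+16\kappa)\varepsilon/49$. □

For a general $B$, a few steps of iterative refinement in the proof compensate for the size of $\nu$.

**Proposition 4.4.** Assume (1.2), with $B$ arbitrary. Let $\operatorname{mdeg}F\leqslant n$ and $\|I-F(z)(zI-B)\|_A\leqslant\eta\leqslant1$. Let $\ell$ be a positive integer such that

$$\Big(\eta+\frac\varepsilon4\Big)^{\ell}\leqslant\Big(\frac\varepsilon{120\,p^3\kappa}\Big)^3. \tag{4.4}$$

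Then, for every $C$, algorithm 3.3 returns an $\varepsilon$-solution after at most $\ell(n+p)+p$ products.

*Proof.* Let $E_1=I-F(z)(zI-B_1)$. As before $\|F\|_A\leqslant2\kappa$, so $\|E_1\|_A\leqslant\eta+\varepsilon/4$. Define $F^{(1)}=F$ and

$$F^{(i+1)}=F+E_1F^{(i)}=(F,\,E_1)\begin{pmatrix}I\\F^{(i)}\end{pmatrix}.$$

By induction, $I-F^{(i)}(z)(zI-B_1)=E_1^i$. Lemma 2.1 and (2.2), applied with $B_1$, give $\operatorname{mdeg}F^{(\ell)}\leqslant n+(\ell-1)(n+p)$.

With the parameters of algorithm 3.3, the threshold in (4.2) is

$$\frac{\varepsilon/2}{256p^5\cdot2\kappa\cdot1600p^3\kappa^2\varepsilon^{-2}}=\frac{\varepsilon^3}{1638400\,p^8\kappa^3}.$$

This exceeds the right-hand side of (4.4). Since $\|A\|_2+\|B_1\|_2\leqslant2$, proposition 4.2 applies to $B_1$ and $F^{(\ell)}$. □

## 5. Optimality among adaptive algorithms

A general algorithm may use inner products, random vectors and nonlinear operations. To define what it can achieve for a given $A$, consider the matrices

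$$\hat A=U^*(I_K\otimes A)U,\qquad K\geqslant1,\quad U\text{ unitary}. \tag{5.1}$$

They have the same spectrum, pseudospectra and field of values as $A$, and $\|F\|_{\hat A}=\|F\|_A$ for every $F$.

An *algorithm with $n$ products* receives a right-hand side $\hat C$. It submits at most $n$ vectors $v$ in succession, receives $\hat Av$ for each, and returns a matrix. Its choices are measurable functions of its input, the previous answers and a random seed. It may depend on $A$, $B$, $\varepsilon$ and $K$, but not on $U$.

Let $\mathcal N(A,B,\varepsilon)$ be the least $n$ with the following property. For each $K$ there is an algorithm with $n$ products that, for every $U$ and $\hat C$, returns an $\varepsilon$-solution of $\hat AX-XB=\hat C$ with probability at least $1/2$.

**Lemma 5.1.** For every $n\geqslant0$ there are an integer $d\leqslant n+2$ and a unit vector $v\in\mathbb C^{dN}$ such that

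$$\|h(A)\|_2\leqslant d\,\|(I_d\otimes h(A))v\|_2\qquad\text{whenever }\deg h\leqslant n+1.$$

*Proof.* Let $M_1,\dots,M_d$ be a basis of $\mathcal P=\{h(A):\deg h\leqslant n+1\}$. Choose unit vectors $u_i,v_i$ that maximize $|\det(u_i^*M_kv_i)_{i,k}|$. The maximum is positive, because the functionals $M\mapsto a^*Mb$ span the dual of $\mathcal P$.

By Cramer's rule, each such functional with unit vectors $a,b$ is a combination of the functionals $M\mapsto u_i^*Mv_i$, with coefficients of modulus at most one. Hence $\|M\|_2\leqslant\sum_i\|Mv_i\|_2$ on $\mathcal P$. Stack the vectors $v_i/\sqrt d$ to form $v$, and apply the Cauchy–Schwarz inequality. □

The next proof uses the method of hidden random rotations found in [3,4,7,16]. Here it has to control the McMillan degree as well as the ordinary degree.

**Proposition 5.2.** If $\mathcal N(A,B,\varepsilon)\leqslant n$, there is a $p\times p$ matrix polynomial $F$ with

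$$\operatorname{mdeg}F\leqslant n,\qquad\|I-F(z)(zI-B)\|_A\leqslant2(n+2)\sqrt p\,\varepsilon.$$

*Proof.* Take $d$, $v$ and $\mathcal P$ from lemma 5.1. Let $K$ be large and $A_K=I_K\otimes A$. For $i=1,\dots,p$, let $\xi_i\in\mathbb C^{KN}$ contain $v$ in the blocks $(i-1)d+1,\dots,id$ and zeros elsewhere. Let $s=2p+n$, and let $\xi_{p+1},\dots,\xi_s$ have independent centered circular complex Gaussian entries of variance $1/(KN)$. Set $\Xi=(\xi_1,\dots,\xi_s)$.

Run the algorithm with $\hat C=(e_1,\dots,e_p)$ and with $U$ uniformly distributed subject to $U\hat C=(\xi_1,\dots,\xi_p)$. We generate $U$ during the run. At each stage it has been fixed on a subspace $\mathcal L$, initially $\operatorname{Range}(\hat C)$. Given the past and the seed, its restriction to $\mathcal L^\perp$ is a uniformly distributed isometry onto $(U\mathcal L)^\perp$. By unitary invariance, this remains true after we reveal $Ux$ or $U^*y$, for $x$ or $y$ determined by the past, and enlarge $\mathcal L$ accordingly.

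Suppose that the algorithm submits $x$. If $x\notin\mathcal L$, the normalized component of $x$ in $\mathcal L^\perp$ must be sent to a uniform unit vector of $(U\mathcal L)^\perp$. We take the normalized projection onto $(U\mathcal L)^\perp$ of the next unused Gaussian vector $\xi_i$. This adds $\xi_i$ to $U\mathcal L$. Now $y=A_KUx$ is determined. We reveal the answer $U^*y$, which adds $y$ to $U\mathcal L$. At the end, the images of the $p$ columns of the output $X$ are generated in the same way, without further products.

At most $n+p$ Gaussian vectors are used. After $i$ products, each vector of $U\mathcal L$ has the form $f(A_K)\circ\Xi$ with $f\in\mathcal W_i$, for a chain of spaces as in lemma 2.2. Hence

$$UX=\hat F(A_K)\circ\Xi,$$

where $\hat F$ is a random $s\times p$ matrix polynomial with $\deg\hat F\leqslant n$ and $\operatorname{mdeg}\hat F\leqslant n$. The residual $R$ of $X$ satisfies

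$$UR=\hat E(A_K)\circ\Xi,\qquad \hat E=\begin{pmatrix}I_p\\0\end{pmatrix}-\hat F(z)(zI-B).$$

For a vector polynomial $f=(f_1,\dots,f_s)^{\mathrm T}$ of degree at most $n+1$, the quantity $\|f(A_K)\circ\Xi\|_2^2$ is a Hermitian form in $(f_1(A),\dots,f_s(A))\in\mathcal P^s$. Its expectation is

$$\sum_{i\leqslant p}\|(I_d\otimes f_i(A))v\|_2^2+\frac1N\sum_{i>p}\|f_i(A)\|_{\mathrm F}^2. \tag{5.2}$$

This is positive definite on $\mathcal P^s$ by lemma 5.1, and it does not depend on $K$. In a fixed basis of $\mathcal P^s$, the coefficients of the random form have variance $O(1/K)$. So for large $K$, with probability greater than $1/2$, the random form is at least one quarter of (5.2) for all $f$ simultaneously.

There is therefore an outcome in which this inequality holds and the algorithm succeeds. Fix it, and let $F$ and $E$ be the first $p$ rows of $\hat F$ and $\hat E$. Then $\operatorname{mdeg}F\leqslant n$ and (2.1) holds. Applying the inequality to the columns of $\hat E$ and using lemma 5.1, we obtain

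$$p\,\varepsilon^2\geqslant\|R\|_{\mathrm F}^2\geqslant\frac1{4d^2}\sum_{i,k=1}^p\|E_{ik}(A)\|_2^2\geqslant\frac{\|E\|_A^2}{4(n+2)^2}.\qquad\square$$

We can now state the main result.

**Theorem 5.3.** Let $A$ and $B$ be any matrices satisfying (1.2), and let $0<\varepsilon\leqslant1$.

1. Suppose that $B$ has an eigenvector matrix of condition number at most $\nu$, and that
$$\mathcal N\Big(A,B,\frac{\varepsilon}{512\,(n+2)\,p^6\kappa\nu^2}\Big)\leqslant n.$$
Then, for every $C$, algorithm 3.2 returns an $\varepsilon$-solution after at most $n+2p$ products.
2. Let $B$ be arbitrary, and suppose that
$$\mathcal N(A,B,\varepsilon)\leqslant n,\qquad \varepsilon\leqslant\frac1{600\,(n+2)^2p^4\kappa}.$$
Then, for every $C$, algorithm 3.3 returns an $\varepsilon$-solution after at most $6n+7p$ products.

*Proof.* In the first case, the polynomial given by proposition 5.2 satisfies (4.2), and proposition 4.2 applies.

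In the second case, proposition 5.2 gives a polynomial as in proposition 4.4 with $\eta=2(n+2)\sqrt p\,\varepsilon$. We have

$$\Big(\eta+\frac\varepsilon4\Big)^2\leqslant5(n+2)^2p\,\varepsilon^2\leqslant\frac\varepsilon{120\,p^3\kappa}.$$

So $\eta\leqslant1$, and (4.4) holds with $\ell=6$. □

Many classes used in convergence analysis contain all the matrices (5.1) as soon as they contain $A$. Examples are the Hermitian matrices with spectrum in a given set, and the matrices with field of values or pseudospectra in given sets. For diagonalizable $B$, a single method attains the optimal linear rate on all such classes.

**Corollary 5.4.** Let $B$ be diagonalizable. Let $\mathcal A$ be a class of matrices that is closed under (5.1) and on which (1.2) holds with a fixed $\kappa$. Suppose that, as $\varepsilon\to0$, some algorithm with $(c+o(1))\log(1/\varepsilon)$ products returns an $\varepsilon$-solution with probability at least $1/2$, for all $A\in\mathcal A$ and all $C$. Then algorithm 3.2 uses at most $(c+o(1))\log(1/\varepsilon)$ products, uniformly in $A\in\mathcal A$ and $C$.

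*Proof.* Fix $c'>c$ and let $n=\lceil c'\log(1/\varepsilon)\rceil$. The tolerance in part 1 of theorem 5.3 is then $\varepsilon^{1+o(1)}$. Its hypothesis therefore holds throughout $\mathcal A$ for small $\varepsilon$. Let $c'$ tend to $c$. □

## 6. An illustration

Block GMRES has no comparable property, even when the fields of values are well separated.

**Example 6.1.** Let $J$ be the lower shift matrix of order $N/p$, and take

$$A=\tfrac14J\otimes I_p,\qquad C=e_1\otimes I_p,\qquad B=\operatorname{diag}(\mu_1,\dots,\mu_p),$$

with $\frac12=\mu_1<\dots<\mu_p\leqslant\frac34$. The fields of values are at distance at least $1/4$, so (1.2) holds with $\kappa=4$.

The solution is $X=-\sum_kA^kCB^{-k-1}$. If $m<N/p$, block $m+1$ of its first column has norm $2^{1-m}$. This block vanishes for all vectors of $\mathcal K_m(A,C)$, a space of dimension $mp$. Every approximation from this space thus has a residual of norm at least $2^{-1-m}$. Since $\|C\|_{\mathrm F}=\sqrt p$, for $N$ large enough block GMRES and block FOM, started from zero, need at least

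$$p\,\log_2\frac1{2\sqrt p\,\varepsilon}$$

products to reach an $\varepsilon$-solution.

The matrix $B$ has a cyclic vector, so the recurrence in step 3 of algorithm 3.2 can be run with $B$ itself. In $p-1$ products it gives a residual $R_0$ of rank at most one, with $\|R_0\|_{\mathrm F}\leqslant c_B\|C\|_{\mathrm F}$ for every right-hand side $C$. Here $c_B$ depends only on $B$. The correction $-\sum_{i<k}A^iR_0B^{-i-1}$ costs at most $k$ further products and leaves the residual $A^kR_0B^{-k}$.

By lemma 2.2, this procedure defines a polynomial $F$ with $\operatorname{mdeg}F\leqslant p+k$ and $\|E\|_A\leqslant c_B2^{-k}$. Proposition 4.2 then shows that algorithm 3.2 needs at most

$$\log_2(1/\varepsilon)+c_B'$$

products, where $c_B'$ depends only on $B$. The ratio of the two bounds tends to $p$ as $\varepsilon\to0$.

## 7. Conclusion

The rank reduction that Robbé and Sadkane obtained from a breakdown can be produced deliberately, and it can be taken all the way to rank one. In terms of products with $A$, the resulting GMRES method is nearly optimal for every $A$. For diagonalizable $B$ it loses $2p$ products and a polynomial factor in the tolerance. For arbitrary $B$ and small tolerances it loses a factor six and $7p$ products.

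The comparison is with transpose-free algorithms that must handle every right-hand side and every number of copies of $A$. It does not assert optimality for a particular $C$, for instance one of small rank. The results concern the unrestarted method in exact arithmetic. Whether the same counts can be attained in fixed precision or with short restarts remains open.
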